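\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Rad}{\mathfrak{R}}

\title{When the Excess Risk of Kernel-convoluted Neural Networks\\ with Mixup Is of Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel-convoluted model (KCM) averages a predictor locally with bandwidth $h$, and Mixup trains it on pairs of observations interpolated with weight $\lambda$. \citet{kim} bounded the excess risk of the combination by a sampling term plus $O(h)+O(\lambda)$, which preserves the rate $n^{-1/2}$ when $h,\lambda=O(n^{-1/2})$. We sharpen this result for the same estimator.

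First, for Lipschitz losses and models, bounded inputs and mean-zero kernels, we prove a two-sided bound that contains theirs up to constants. Its perturbation terms are $o(h+\lambda)$ whenever the input has a density and the loss is continuously differentiable.

Second, we consider spectrally normalized ReLU networks with a smooth or hinge loss, a kernel of finite variance, and inputs whose one-dimensional projections have uniformly bounded densities. The perturbation terms are then $O(h^2+\lambda^2)$ for almost every location and scale of the two classes. For centered and balanced data, the same holds for almost every norm budget. In these cases $h,\lambda=O(n^{-1/4})$ suffices, and an example shows that this exponent is best possible.

Third, we find the exact worst-case order of the excess risk for all small $h$ and $\lambda$ in the case of the logistic loss, square-integrable kernels of finite variance, and well-specified Lipschitz classes in dimension $d\ge3$. There a tuned KCM attains the minimax rate $n^{-2/(d+2)}$, whereas plain empirical risk minimization has worst-case rate $n^{-1/d}$.
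\end{abstract}

\section{Introduction}

Deep neural networks are usually fitted by empirical risk minimization (ERM), and data augmentation is a standard protection against overfitting. The Mixup method \citep{mixup} augments a sample by interpolating pairs of inputs and their labels. \citet{kim} combined it with kernel-convoluted models (KCM), in which each function $f$ of a class $\F$ is replaced by a local average $f^K$ with bandwidth $h$.

Their main result, their Theorem 3, concerns a Lipschitz loss $\phi$ with values in $[0,B]$, Lipschitz models and a compact input space. It states that, with probability at least $1-\eta$, the KCM $\hat f$ trained with Mixup weight $\lambda$ satisfies
\begin{equation}\label{eq:kim}
R(\hat f)-\inf_{f\in\F}R(f)\le 4L_\phi\hat{\mathcal R}_S(\F^K)+6B\sqrt{\frac{\log(4/\eta)}{2n}}+O(\lambda)+O(h).
\end{equation}
Here $R$ is the $\phi$-risk and $\hat{\mathcal R}_S$ is the empirical Rademacher complexity. This bound has two limitations. It preserves the rate $n^{-1/2}$ only for perturbations as small as the sampling error. Also, it cannot show that smoothing improves a rate, because convolution changes the Rademacher complexity by at most $O(h)$.

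In the first part of this paper we study the convolution. A ReLU network is not differentiable, so $f^K-f$ can be of order $h$. Under conditions on the loss and the input law, however, the difference of the risks is of order $h^2$, uniformly over the class.

In the second part we add Mixup. It shrinks the data toward their mean, so the risk of an individual function changes at first order in $\lambda$. For a nonconvex and misspecified class, there is in general no curvature that keeps the minimizer in place. We show that the excess risk is nevertheless governed, from above and below, by second differences of the \emph{optimal} risk along the shrinkage. For ReLU networks these second differences are generically of order $\lambda^2$. Our contributions are the following.

\begin{itemize}
\item Under the basic assumptions (A1)--(A4), we prove a two-sided excess risk bound that implies \eqref{eq:kim} up to constants (Theorem \ref{thm:main}). It replaces $O(h+\lambda)$ by $o(h+\lambda)$ for every fixed input density and continuously differentiable loss.
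\item For ReLU networks under the regularity condition (R), we obtain $O(n^{-1/2}+h^2+\lambda^2)$ outside a null set of class locations and scales. For centered and balanced data, we obtain it outside a null set of norm budgets (Corollary \ref{cor:net}). Neither exponent can be improved (Theorem \ref{thm:lower}).
\item For losses such as the logistic loss and well-specified classes, we obtain second-order terms with no regularity of the input law (Theorem \ref{thm:free}). For the logistic loss, $d\ge3$ and square-integrable kernels of finite variance, we match this bound from below jointly in $n$, $h$ and $\lambda$ (Theorem \ref{thm:lower}).
\end{itemize}

Section 2 reviews earlier work. Section 3 treats the KCM, Section 4 treats the KCM with Mixup, and Section 5 concludes. All proofs are in the Supplementary material.

\section{Related works and preliminaries}

The closest work is \citet{kim}, and we know of no later improvement of \eqref{eq:kim} for their estimator. \citet{carratino} wrote Mixup as a shrinkage toward the mean followed by centered noise, and we use their decomposition. They and \citet{zhang21} studied Taylor approximations of the training objective, in the tradition of \citet{bishop}. Our problem also requires a remainder that is uniform over nondifferentiable models, and a passage from the objective to its global minimizer. \citet{chidambaram} examined when Mixup minimizes the original empirical risk, and \citet{oh} analyzed its sample complexity for linear classifiers.

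Several of our tools come from other areas. Sharing two orders of smoothness between a density and a test function is a known device for smoothed empirical processes \citep{vdv,gine}. The proof of Theorem \ref{thm:rad}(b) is the negative Sobolev norm argument used for Wasserstein distances \citep{divol,nilesweed}. Generic second-order behavior of minimization problems is a classical theme in optimization; see \citet{dil}, and \citet{zvs} for a related averaging effect in linear optimization. Theorem \ref{thm:free} uses localization and a self-bounding inequality of the type in \citet{srebro}. The class used to make ERM fail in Theorem \ref{thm:lower} follows the idea of \citet{birge}, and the minimax exponent $2/(d+2)$ is classical \citep{stone}.

We use standard concentration, symmetrization, contraction and chaining inequalities \citep{blm}. We also use Alexandrov's theorem \citep{evans}: a concave function on an open convex subset of $\R^k$ has a second-order Taylor expansion at Lebesgue almost every point. The same then holds for a \emph{locally semiconcave} function, meaning one that becomes concave near each point after a multiple of $|\cdot|^2$ is subtracted.

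\section{Kernel-convoluted neural networks and their excess risk bound}

\subsection{Problem setup}

Let $Z=(X,Y)$ have law $P$ on $\R^d\times\{-1,1\}$, and let $Z'=(X',Y'),Z_1,\dots,Z_n$ be independent copies, with $n\ge2$. Put $\bar z=(\mu,\bar y)=\E Z$. The data are \emph{centered and balanced} if $\bar z=0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(P)$ norm. For a loss $\phi$, set
\[
\ell_g(x,y)=\phi(yg(x)),\qquad R(g)=\E\ell_g(Z).
\]

Fix $\lambda\in[0,1/2]$ and a permutation $\pi$ of $\{1,\dots,n\}$ without fixed points, chosen independently of the sample. The Mixup observations are $\tilde Z_i=(\tilde X_i,\tilde Y_i)=(1-\lambda)Z_i+\lambda Z_{\pi(i)}$. Each has the law of $\tilde Z=(\tilde X,\tilde Y)=(1-\lambda)Z+\lambda Z'$. Define
\[
\hat M(g)=\frac1n\sum_{i=1}^n\ell_g(\tilde Z_i),\qquad M(g)=\E\ell_g(\tilde Z).
\]

\subsection{Kernel-convoluted models (KCM)}

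\begin{definition}[\citealp{kim}]
Let $U$ have density $K$ on $\R^d$, and let $h\in[0,1]$. The KCM of $f$ is $f^K(x)=\E f(x-hU)$. We write $\F^K=\{f^K:f\in\F\}$.
\end{definition}

Throughout, $\hat f$ is a measurable minimizer of $\hat M$ over $\F^K$, assumed to exist. Its excess risk is
\[
\Ex=R(\hat f)-\inf_{f\in\F}R(f).
\]
Plain ERM is the case $h=\lambda=0$. The following assumptions are always in force.
\begin{itemize}
\item[(A1)] The loss $\phi$ is $L_\phi$-Lipschitz.
\item[(A2)] Every $f\in\F$ is $L_f$-Lipschitz on $\R^d$, with $|f(0)|\le L_f$.
\item[(A3)] $\E U=0$ and $\E|U|\le c_K$.
\item[(A4)] $|X|\le1$ almost surely.
\end{itemize}
All functions in $\F\cup\F^K$ are then $L_f$-Lipschitz and bounded by $(2+c_K)L_f$ on the unit ball. Hence $\phi$ itself need not be bounded.

A class is \emph{homogeneous} if its members satisfy $f(ax)=af(x)$ for $a\ge0$. The main example is the network class of \citet{kim},
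\[
\Net_r=\{x\mapsto W_{L+1}\rho(W_L\cdots\rho(W_1x)):\ \|W_s\|_{\rm op}\le r_s\},\qquad r=\prod_{s=1}^{L+1}r_s .
\]
Here $\rho$ is the ReLU, and the architecture is fixed, with $d_w$ weights. We call $r$ the \emph{norm budget}. Note that $\Net_r=r\Net_1$ and that (A2) holds with $L_f=r$. Let $\Net_r^\infty$ be the union of these classes over all widths, at a given depth.

Constants $C,c>0$ never depend on $n,h,\lambda$ or the confidence parameter $\eta\in(0,1)$. In Theorems \ref{thm:kcm} and \ref{thm:main} they depend only on $L_\phi,L_f,c_K$. Elsewhere they may also depend on $d,K,\phi$ and the constants in the conditions assumed.

\subsection{The excess risk of KCM}

We first measure how far the loss and the models are from being locally linear on average. Set $\phi'=0$ where $\phi$ is not differentiable, and define
\begin{align*}
\gamma(t)&=\sup_{f\in\F}\E\sup_{0<|s|\le t}\Big|\frac{\phi(Yf(X)+s)-\phi(Yf(X))}{s}-\phi'(Yf(X))\Big|,\\
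\omega_1(t)&=\sup_{|a|+|v|\le t}d_{\rm TV}\big({\rm Law}((1-a)X+v,Y),\,P\big),\\
\omega_2(t)&=\sup_{f\in\F}P\big(f\text{ is not affine on the closed ball }B(X,t)\big),
\end{align*}
with $\gamma(0)=0$. Let $\omega$ be either $\omega_1$ or $\omega_2$; our general bounds hold for both choices. With $C_0=(1+L_f)(12+c_K)$, put
\[
\Omega(t)=\min\{1,\ t+\gamma(t)+\omega(t)\},\qquad \tau(u)=C_0(h+\lambda+h|u|),\qquad
b(h,\lambda)=\E\big[\tau(U)\Omega(\tau(U))\big].
\]

\medskip\noindent\textbf{Condition (R).} The kernel satisfies $\E|U|^2<\infty$. Either $\phi$ has a Lipschitz derivative, or $\phi$ is the hinge loss and $\F$ is homogeneous. In addition, one of the following holds.
\begin{itemize}
\item[(R1)] The measures $P(X\in\cdot\,,Y=y)$ have densities $p_y$ whose distributional gradients on $\R^d$ have total variation at most $J$. In this case we take $\omega=\omega_1$.
\item[(R2)] $\F\subseteq\Net_r$, and $P(|\langle e,X\rangle-a|\le t)\le Jt$ for all unit vectors $e$, all $a\in\R$ and all $t>0$. In this case we take $\omega=\omega_2$, and constants may depend on the architecture.
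\end{itemize}
Condition (R1) places no restriction on the size of the model. Condition (R2) allows every bounded density. It also allows some singular laws, such as the uniform law on the unit sphere for $d\ge3$.

\begin{proposition}\label{prop:b}
\begin{itemize}
\item[(a)] In all cases, $b(h,\lambda)\le C(h+\lambda)$.
\item[(b)] If $X$ has a density, $\phi\in C^1$ and $\omega=\omega_1$, then $b(h,\lambda)=o(h+\lambda)$ as $h+\lambda\to0$.
\item[(c)] Under (R), $\Omega(t)\le Ct$ and $b(h,\lambda)\le C(h^2+\lambda^2)$.
\end{itemize}
\end{proposition}

Let $\Rad_n(\mathcal G)=\E\sup_{g\in\mathcal G}n^{-1}\sum_i\epsilon_ig(\xi_i)$, where the $\epsilon_i$ are independent random signs and the $\xi_i$ are independent copies of $\tilde X$. The sampling term in our bounds is
\[
s_n=\Rad_n(\F^K)+\sqrt{\log(2/\eta)/n}.
\]

\begin{theorem}[Excess risk bound]\label{thm:kcm}
Let $\lambda=0$. With probability at least $1-\eta$, we have $\Ex\le C\{s_n+b(h,0)\}$.
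\end{theorem}

Thus, under (R), convolution costs $O(h^2)$ even though the models are only Lipschitz.

\subsection{The Rademacher complexity of $\F^K$}

Let $N(t)$ be the least number of balls of radius $t$, centered in $\F^K$, that cover $\F^K$ in the supremum norm on the unit ball. For $d\ge3$, put
\[
\Psi_n(h)=\min\{n^{-1/d},\ h^{1-d/2}n^{-1/2}\},\qquad \Psi_n(0)=n^{-1/d}.
\]
The following estimates are obtained by known methods.

\begin{theorem}\label{thm:rad}
\begin{itemize}
\item[(a)] If $\F=\Net_r$, then $\log N(t)\le d_w\log(1+C(L+1)/t)$ and $\Rad_n(\F^K)\le C\sqrt{d_w\log(L+2)/n}$.
\item[(b)] If $d\ge3$, $K\in L^2(\R^d)$ and $\E|U|^2<\infty$, then $\Rad_n(\F^K)\le C\{\Psi_n(h)+h^2\}$ for every class satisfying (A2).
\end{itemize}
\end{theorem}

In part (b) the complexity decreases once $h$ exceeds $n^{-1/d}$. A bias of order $h$ cancels this gain, but a bias of order $h^2$ does not.

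\section{Kernel-convoluted models with Mixup}

\subsection{Excess risk bound of KCM with Mixup}

For $t\in[0,1]$, define the risk on shrunken data, its optimal value, and a second difference of that value:
\[
R_t(f)=\E\ell_f\big((1-t)Z+t\bar z\big),\qquad V(t)=\inf_{f\in\F}R_t(f),\qquad
\Delta(\lambda)=2V(\lambda)-V(0)-V(2\lambda).
\]
None of these quantities depends on the kernel or the sample.

\begin{theorem}[Excess risk with Mixup]\label{thm:main}
Under (A1)--(A4), with probability at least $1-\eta$,
\[
\Delta(\lambda/2)-C\{s_n+b(h,\lambda)\}\ \le\ \Ex\ \le\ \Delta(\lambda)+C\{s_n+b(h,\lambda)\}.
\]
\end{theorem}

The lower bound shows that the second difference is a real part of the excess risk. To estimate it, we will in one case use the following condition, which the logistic loss satisfies.

\medskip\noindent\textbf{Condition (L).} The loss is nonnegative and twice continuously differentiable, with $0<\phi''\le\beta$.

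\begin{theorem}[Size of the second difference]\label{thm:delta}
\begin{itemize}
\item[(a)] In all cases, $|\Delta(\lambda)|\le C\lambda$.
\item[(b)] If $X$ has a density and $\phi\in C^1$, then $\Delta(\lambda)=o(\lambda)$ as $\lambda\to0$, for fixed $P$ and $\F$.
\item[(c)] Let $\F$ be homogeneous and assume (R). For $\theta$ in
\[
\Theta=\{(s_+,s_-,v_+,v_-)\in\R^{2+2d}:\ s_\pm>0,\ s_\pm+|v_\pm|<1\},
\]
let $P_\theta$ be the law of $(s_YX+v_Y,Y)$. Every $P_\theta$ satisfies (R). For almost every $\theta$, the second difference under $P_\theta$ satisfies $|\Delta(\lambda)|\le C'\lambda^2$.
\item[(d)] Let $\F=r\F_1$, where $\F_1$ is homogeneous and satisfies (R), and let $\bar z=0$. For almost every $r>0$, we have $|\Delta(\lambda)|\le C'\lambda^2$. Moreover, writing $\Delta_r$ to show the budget, for every $r_0>0$ we have
\[
\int_{r_0}^{2r_0}|\Delta_r(\lambda)|\,\frac{dr}{r}\le C\lambda^2 ,
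\]
where $C$ may also depend on $r_0$.
\item[(e)] Let $\F$ be convex; for example, $\F=\Net_r^\infty$. Assume (L). Assume also that the densities $p_y$ exist, lie in $W^{1,1}(\R^d)$, and satisfy $\sum_y\int_{p_y>0}|\nabla p_y|^2/p_y\le\mathcal I<\infty$. Then (R1) holds and $|\Delta(\lambda)|\le C\lambda^2$.
\end{itemize}
The finite constants $C'$ may depend on $P$, $\F$, $\phi$, and $\theta$ or $r$, but not on $\lambda$.
\end{theorem}

Since $|\tilde X-X|\le2\lambda$, we have $\Rad_n(\F^K)\le\E\hat{\mathcal R}_S(\F^K)+2L_f\lambda$. Hence Theorem \ref{thm:main}, the two parts (a) of Proposition \ref{prop:b} and Theorem \ref{thm:delta}, and McDiarmid's inequality recover \eqref{eq:kim} up to constants. The two parts (b) replace $O(h)+O(\lambda)$ by $o(h+\lambda)$. The remaining parts give explicit rates.

\begin{corollary}\label{cor:net}
\begin{itemize}
\item[(a)] Let $\F=\Net_r$ and assume (R). Under $P_\theta$ for almost every $\theta$, with probability at least $1-\eta$,
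\[
\Ex\le C\sqrt{\frac{d_w\log(L+2)+\log(2/\eta)}{n}}+C'(h^2+\lambda^2).
\]
If $\bar z=0$, the same holds under $P$ itself for almost every $r$.
\item[(b)] Let $d\ge3$, $K\in L^2(\R^d)$, $\E|U|^2<\infty$, $h=n^{-1/(d+2)}$ and $\lambda\le h$. Then $\E\Ex\le C'n^{-2/(d+2)}$ in each of the settings (c), (d), (e) of Theorem \ref{thm:delta}, outside the null sets in (c) and (d).
\end{itemize}
Here $C'$ may depend on the learning problem and the kernel, but not on $n,h,\lambda,\eta$.
\end{corollary}

Part (a) widens the range that preserves the rate $n^{-1/2}$ from $h,\lambda=O(n^{-1/2})$ to $h,\lambda=O(n^{-1/4})$. It assumes neither correct specification nor a unique optimal network. If $\bar z=0$ and $\log r$ is drawn uniformly from $[\log r_0,\log 2r_0]$, the integral estimate in Theorem \ref{thm:delta}(d) gives the same rate in expectation, uniformly over such laws satisfying (R) with a given $J$. Part (b) covers networks of unrestricted width.

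\subsection{Arbitrary input distributions}

A small approximation error can take the place of regularity of the input law. Let $R_{\rm Bayes}$ be the infimum of $R$ over all measurable functions, and put $A=\inf_\F R-R_{\rm Bayes}$. The class is \emph{well specified} if $A=0$.

\begin{theorem}\label{thm:free}
Assume (L), and put $\delta_n=h+\lambda+\sqrt{\log(6N(1/n)/\eta)/n}$. Each of the following holds with probability at least $1-\eta$:
\begin{align}
\Ex&\le C\big\{s_n+\sqrt A\,(h+\lambda)+h^2+\lambda^2\big\},\label{eq:slow}\\
\Ex&\le C\big\{\sqrt A\,\delta_n+\delta_n^2\big\}.\label{eq:fast}
\end{align}
\end{theorem}

For a well-specified class $\Net_r$, \eqref{eq:fast} gives the order $d_w\log((L+2)n)/n+h^2+\lambda^2$ at fixed confidence. Up to a logarithm, this is the square of the rate given by \eqref{eq:kim}.

\subsection{Lower bounds}

\begin{theorem}[Sharpness]\label{thm:lower}
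Let $\phi(z)=\log(1+e^{-z})$ and $\E|U|^2<\infty$. The following hold whenever $h+\lambda$ is below a sufficiently small constant.
\begin{itemize}
\item[(a)] Let $d=1$, and let $\Net_r$ have one hidden layer of width two. There is a centered and balanced law satisfying both (R1) and (R2) such that, for every sufficiently large fixed $r$, the class $\F=\Net_r$ gives
\[
\E\Ex\ge c(h^2+\lambda^2)\qquad\text{for all }n\ge2 .
\]
\item[(b)] Let $d=1$. There are an atomic law and a homogeneous class with $\Ex\ge ch$. For the law in (a), there are a homogeneous class $\F_1$ and budgets $r_\lambda$, bounded away from $0$ and $\infty$, such that $\F=r_\lambda\F_1$ gives $\E\Ex\ge c\lambda-C(n^{-1/2}+h^2)$.
\item[(c)] Let $d\ge3$ and $K\in L^2(\R^d)$, and let $n$ be sufficiently large. Over all well-specified pairs $(\F,P)$ with $L_f=1$,
\[
\sup_{(\F,P)}\E\Ex\ \asymp\ \min\{n^{-1/d},\ h^{1-d/2}n^{-1/2}\}+h^2+\lambda^2 .
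\]
Every estimator, even one with values outside $\F$, has worst-case expected excess risk at least $cn^{-2/(d+2)}$ over these pairs.
\end{itemize}
\end{theorem}

By (a), the threshold $n^{-1/4}$ is optimal on a whole half-line of budgets. By (b), a second-order bound cannot hold uniformly under (A1)--(A4) alone, or uniformly in the budget under (R). In the setting of (c), plain ERM has worst-case rate $n^{-1/d}$. For vanishing $h$ and $\lambda$, the KCM with Mixup attains the minimax rate there exactly when $h\asymp n^{-1/(d+2)}$ and $\lambda=O(n^{-1/(d+2)})$.

\section{Discussion and conclusions}

The two perturbation terms in \eqref{eq:kim} have different origins. Convolution, like the centered part of Mixup, has a second-order effect when the loss and the input law are regular. The shrinkage part of Mixup changes individual risks at first order, but it enters the excess risk only through second differences of the optimal value. For ReLU networks under (R), homogeneity makes these generically quadratic.

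Like \eqref{eq:kim}, our results concern a deterministic weight, the exact convolution and a global minimizer. They do not cover Beta-distributed weights, Monte Carlo convolution or optimization error. The constants in the almost-everywhere statements are not uniform, and our constants under (R2) grow exponentially with the number of hidden units. Under (R1), the bound on $b(h,\lambda)$ and the average over budgets do not depend on the architecture.

\appendix
\section{Supplementary material}

We abbreviate $b=b(h,\lambda)$. Bounds in expectation follow by integrating the tail bounds.

\subsection{Proof of Proposition \ref{prop:b}}

Part (a) follows from $\Omega\le1$.

In (b), $\gamma(t)\to0$ as $t\to0$, because $\phi'$ is uniformly continuous on bounded intervals. Also $\omega_1(t)\to0$, because translations and dilations act continuously on $L^1(\R^d)$. Since $\tau(U)\le C_0(h+\lambda)(1+|U|)$, dominated convergence gives the claim.

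For (c), it suffices to show that $\omega(t)+\gamma(t)\le Ct$ for $0<t\le1/4$.

Assume (R1). If $p$ is smooth and supported in $B(0,2)$, the derivatives of $s^{-d}p((\cdot-v)/s)$ with respect to $s$ and $v$ have $L^1$ norm at most $(d\|p\|_{L^1}+2\|\nabla p\|_{L^1})/s$. Integrate along the segment from $(1,0)$ to $(1-a,v)$, and apply the result to mollifications of $p_y$. In the limit we obtain $\omega_1(t)\le Ct$ for $t\le1/2$. Since $\omega_1\le1$, this extends to all $t$.

Assume (R2), and let $\nu$ be the number of hidden units. For each of the at most $2^\nu$ activation patterns of a network $f$, every preactivation is a linear form in $x$. Consider a ball that meets none of the null spaces of the nonzero forms so obtained. By induction on the layers, the pattern is constant on that ball, so $f$ is linear there. Hence $\omega_2(t)\le\nu2^\nu Jt$.

If $\phi'$ is Lipschitz, then $\gamma(t)\le Ct$. For the hinge loss, $\gamma(t)\le\sup_fP(|m-1|\le t)$, where $m=Yf(X)$. Under (R1), homogeneity and the inequality $(1-t)/(1-3t)>1+t$ give
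\[
P(|m-1|\le t)\le P(m\ge1-t)-P\big((1-3t)m\ge1-t\big)\le\omega_1(3t)\le Ct.
\]
Under (R2), the event $|m-1|\le t$ implies $|\langle\pm w,X\rangle-1|\le t$ for one of the at most $2^\nu$ linear pieces $\langle w,\cdot\rangle$ of $f$. This forces $|w|\ge3/4$, so the event has probability at most $2^{\nu+2}Jt$. \qed

\subsection{Proofs of Theorems \ref{thm:kcm} and \ref{thm:main}}

\begin{lemma}\label{lem:affine}
For $f\in\F$ and $y=\pm1$, let $G_y(a,v)=\E[1_{Y=y}\,\ell_f((1-a)X+v,y)]$. There is a linear form $\Gamma_{f,y}$ such that, for all $(a,v)\in\R^{1+d}$ and with $\sigma=|a|+|v|$,
\[
|\Gamma_{f,y}(a,v)|\le L_\phi L_f\sigma,\qquad
|G_y(a,v)-G_y(0,0)-\Gamma_{f,y}(a,v)|\le C\sigma\,\Omega\big((1+L_f)\sigma\big).
\]
\end{lemma}

\begin{proof}
Put $\Lambda=L_\phi L_f$. Once the first inequality holds, the remainder is at most $2\Lambda\sigma$. We may therefore ignore the truncation of $\Omega$ at $1$.

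Suppose $\omega=\omega_2$. Set $\nabla f=0$ where $f$ is not differentiable, and take
\[
\Gamma_{f,y}(a,v)=\E\big[1_{Y=y}\,y\phi'(yf(X))\langle\nabla f(X),v-aX\rangle\big].
\]
Since $|v-aX|\le\sigma$, linearizing $\phi$ costs at most $L_f\sigma\gamma(L_f\sigma)$. Linearizing $f$ is exact when $f$ is affine on $B(X,\sigma)$, so it costs at most $2\Lambda\sigma\omega_2(\sigma)$.

Suppose $\omega=\omega_1$. First replace $\ell_f(\cdot,y)$ by a smooth $\Lambda$-Lipschitz function $q$. With $X^s=(1-sa)X+sv$,
\[
G_y(a,v)-G_y(0,0)=\int_0^1\E\big[1_{Y=y}\langle\nabla q(X^s),v-aX\rangle\big]\,ds.
\]
Let $\Pi$ be the projection onto the unit ball, and put $\Phi(x,y')=1_{y'=y}\langle\nabla q(x),v-a\Pi x\rangle$. Since $|\Pi X^s-X|\le\sigma$, the integrand differs from $\E\Phi(X^s,Y)$ by at most $\Lambda\sigma^2$. Since $|\Phi|\le\Lambda\sigma$, the latter differs from $\E\Phi(X,Y)$ by at most $2\Lambda\sigma\omega_1(\sigma)$. So the lemma holds for $q$, with the linear form
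\[
\E\Phi(X,Y)=\E\big[1_{Y=y}\langle\nabla q(X),v-aX\rangle\big].
\]
Now let $q$ run through mollifications converging uniformly to $\ell_f(\cdot,y)$. The linear forms are bounded, so a subsequence converges. Its limit is the required $\Gamma_{f,y}$.
\end{proof}

Write $G=G_1+G_{-1}$ and $\Gamma_f=\Gamma_{f,1}+\Gamma_{f,-1}$, and define
\begin{equation}\label{eq:D}
T(g)=\E\big[\phi'(Yg(X))(\bar y-Y)g(X)\big],\qquad D_f=T(f)+\Gamma_f(1,\mu).
\end{equation}
The number $D_f$ does not depend on $h$ or $\lambda$, and $|D_f|\le C$.

\begin{lemma}\label{lem:lin}
For every $f\in\F$ and $t\in[0,2\lambda]$,
\[
|R_t(f)-R(f)-tD_f|\le Cb,\qquad |R(f^K)-R(f)|\le Cb,\qquad |M(f^K)-R_\lambda(f)|\le Cb.
\]
\end{lemma}

\begin{proof}
Fix $w=(\xi,\upsilon)$ with $|\xi|\le1$ and $|\upsilon|\le1$. Put $(X_t,Y_t)=(1-t)Z+tw$ and $m=Yf(X)$, and let
\[
I_u=f(X_t-hu)-f(X),\qquad \bar I=\int I_uK(u)\,du .
\]
Then $|I_u|\le L_f(4\lambda+h|u|)\le\tau(u)$, and
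\[
Y_tf^K(X_t)-m=t(\upsilon-Y)f(X)+Y_t\bar I .
\]
This increment has absolute value at most $L_f(12\lambda+c_Kh)\le\tau(0)$. Also $|(Y_t-Y)\bar I|\le C(h+\lambda)^2\le Cb$. The function $\Omega$ is nondecreasing, and $\gamma\le C\Omega$ because $\gamma\le2L_\phi$. Linearizing $\phi$ at $m$ therefore gives
\[
\E\ell_{f^K}(X_t,Y_t)=R(f)+t\,\E[\phi'(m)(\upsilon-Y)f(X)]+\E[\phi'(m)Y\bar I]+O(b).
\]
For each $u$, the definition of $\gamma$, followed by Lemma \ref{lem:affine}, gives
\begin{align*}
\E[\phi'(m)YI_u]&=G(t,t\xi-hu)-G(0,0)+O\big(\tau(u)\Omega(\tau(u))\big)\\
&=\Gamma_f(t,t\xi-hu)+O\big(\tau(u)\Omega(\tau(u))\big).
\end{align*}
Integrating against $K$ and using $\E U=0$, we obtain
\begin{equation}\label{eq:exp}
\E\ell_{f^K}\big((1-t)Z+tw\big)=R(f)+t\big\{\E[\phi'(m)(\upsilon-Y)f(X)]+\Gamma_f(1,\xi)\big\}+O(b).
\end{equation}
The expression in braces is affine in $w$ and equals $D_f$ at $w=\bar z$.

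The first claim is \eqref{eq:exp} with bandwidth zero and $w=\bar z$, since $b(0,\lambda)\le b$. The second is \eqref{eq:exp} with $t=0$. For the third, take $t=\lambda$, average over $w=Z'$, and compare with the first claim.
\end{proof}

\begin{lemma}\label{lem:stat}
With probability at least $1-\eta$, we have $M(\hat f)\le\inf_{\F^K}M+Cs_n$.
\end{lemma}

\begin{proof}
Condition on $\pi$. Color its cycles with three colors so that $i$ and $\pi(i)$ always receive different colors; this is the device of \citet{janson}. Within each color class $S_k$, the pairs $\{i,\pi(i)\}$ are disjoint, so the $\tilde Z_i$ are independent. For either sign, symmetrization and contraction give
\[
\E\sup_{g\in\F^K}\ \pm\sum_{i\in S_k}\{\ell_g(\tilde Z_i)-M(g)\}\le2L_\phi|S_k|\,\Rad_{|S_k|}(\F^K)\le2L_\phi n\,\Rad_n(\F^K).
\]
The last step is Jensen's inequality, and empty color classes are omitted.

It follows that $\sup_{\F^K}(M-\hat M)+\sup_{\F^K}(\hat M-M)$ has mean at most $12L_\phi\Rad_n(\F^K)$. This variable dominates $M(\hat f)-\inf_{\F^K}M$. Each $Z_i$ occurs in two summands of $\hat M$, so changing it changes the variable by at most $C/n$. McDiarmid's inequality completes the proof.
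\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:kcm} and \ref{thm:main}]
Write $\hat f=f^K$ with $f\in\F$. On the event of Lemma \ref{lem:stat}, the third claim of Lemma \ref{lem:lin} gives
\[
R_\lambda(f)\le V(\lambda)+C(s_n+b).
\]
Now apply the first two claims of Lemma \ref{lem:lin}. The coefficient $D_f$ cancels in both of the following combinations:
\begin{align*}
R(\hat f)&\le2R_\lambda(f)-R_{2\lambda}(f)+Cb\ \le\ 2V(\lambda)-V(2\lambda)+C(s_n+b),\\
R(\hat f)&\ge2R_{\lambda/2}(f)-R_\lambda(f)-Cb\ \ge\ 2V(\lambda/2)-V(\lambda)-C(s_n+b).
\end{align*}
Subtracting $V(0)=\inf_\F R$ proves Theorem \ref{thm:main}. Theorem \ref{thm:kcm} is the case $\lambda=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rad}}

(a) A ball of radius $r_s$ in a normed space of dimension $k$ has an internal $\kappa r_s$-net of size at most $(1+2/\kappa)^k$. Take such a net in each layer. Replacing the weight matrices by net points, one at a time, changes $f(x)$ by at most $(L+1)\kappa r|x|$. It therefore changes $f^K$ on the unit ball by at most $(L+1)\kappa r(1+c_K)$. This proves the covering bound. Dudley's entropy integral gives the second bound.

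(b) Let $f_0(x)=f(x)\min\{1,(3-|x|)_+\}$, so that $\int|\nabla f_0|^2\le C$. For $|x|\le1$,
\[
|f^K(x)-f_0^K(x)|\le L_f\,\E\big[(2+h|U|)1_{h|U|>1}\big]\le Ch^2 .
\]
Let $h>0$, fix $x_1,\dots,x_n$ in the unit ball, and put $e_n(\xi)=n^{-1}\sum_j\epsilon_je^{i\langle\xi,x_j\rangle}$. Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's theorem give, uniformly in $f$,
\[
\frac1n\sum_j\epsilon_jf_0^K(x_j)=(2\pi)^{-d}\int\widehat{f_0}(\xi)\widehat K(h\xi)e_n(\xi)\,d\xi
\le C\Big(\int\frac{|\widehat K(h\xi)|^2|e_n(\xi)|^2}{|\xi|^2}\,d\xi\Big)^{1/2}.
\]
Since $\E|e_n(\xi)|^2=1/n$, the last integral has mean $n^{-1}h^{2-d}\int|\widehat K(\xi)|^2|\xi|^{-2}d\xi$. This is finite because $d\ge3$, $|\widehat K|\le1$ and $\widehat K\in L^2$. Thus
\[
\Rad_n(\F^K)\le C(h^{1-d/2}n^{-1/2}+h^2).
\]
Finally, for any $h\in[0,1]$, the class $\F^K$ satisfies (A2) with constant $(1+c_K)L_f$. Convolve it once more with bandwidth $n^{-1/d}$, which changes each function by at most $Cn^{-1/d}$. The preceding display then gives $\Rad_n(\F^K)\le Cn^{-1/d}$. \qed

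\subsection{Proofs of Theorem \ref{thm:delta} and Corollary \ref{cor:net}}

Let $\bar V(t)=\inf_{f\in\F}\{R(f)+tD_f\}$. This function is concave and Lipschitz on $\R$. Define $\bar\Delta$ from $\bar V$ as $\Delta$ is defined from $V$. Concavity and Lemma \ref{lem:lin} give
\begin{equation}\label{eq:bar}
\bar\Delta(\lambda)\ge0,\qquad |\Delta(\lambda)-\bar\Delta(\lambda)|\le Cb(0,\lambda).
\end{equation}

(a) The maps $t\mapsto R_t(f)$ are $C$-Lipschitz, and so is their infimum $V$.

(b) The function $\bar V$ has a finite right derivative at $0$, so $\bar\Delta(\lambda)=o(\lambda)$. Apply \eqref{eq:bar} and Proposition \ref{prop:b}(b).

(c) The law $P_\theta$ satisfies (A4), and it satisfies (R) with $2J/\min\{s_+,s_-\}$ in place of $J$. Put
\[
Q_f(\theta)=\E\ell_f(s_YX+v_Y,Y),\qquad Q=\inf_{f\in\F}Q_f .
\]
We first show that $Q$ is locally semiconcave. Let $\theta,\theta'$ lie in a compact convex subset of $\Theta$. We can write
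\[
s_y'X+v_y'=(1-a_y)(s_yX+v_y)+u_y,\qquad a_y=\frac{s_y-s_y'}{s_y},\quad u_y=v_y'-v_y+a_yv_y .
\]
For fixed $\theta$, the pair $(a_y,u_y)$ is linear in $\theta'-\theta$. Lemma \ref{lem:affine} under $P_\theta$ and Proposition \ref{prop:b}(c) therefore give a vector $g_{f,\theta}$ such that
\[
Q_f(\theta')\le Q_f(\theta)+\langle g_{f,\theta},\theta'-\theta\rangle+C_1|\theta'-\theta|^2 .
\]
The constant $C_1$ is uniform in $f$ and over the compact set. Thus $Q_f-C_1|\cdot|^2$ has a supergradient at each point of that set, and so it is concave there. Concavity passes to the infimum $Q-C_1|\cdot|^2$.

Next we express the shrinkage as a curve in $\Theta$. Let $\mu_\theta$ be the mean input under $P_\theta$, and put $c_y(t)=1-t+ty\bar y$. This is positive for $t<1/2$, and the shrunken label is $Yc_Y(t)$. By homogeneity, the factor $c_Y(t)$ can be moved inside $f$. So, under $P_\theta$ and for small $t$, we have $V(t)=Q(\theta(t))$, where
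\[
s_y(t)=c_y(t)(1-t)s_y,\qquad v_y(t)=c_y(t)\{(1-t)v_y+t\mu_\theta\}.
\]
This curve is polynomial and starts at $\theta$. By Alexandrov's theorem, for almost every $\theta$ there is a number $a$ with $V(t)=V(0)+at+O(t^2)$. Hence $\Delta(\lambda)=O(\lambda^2)$ near zero, and (a) extends the estimate to all $\lambda\le1/2$.

(d) Put $H(r)=\inf_{f\in\F_1}R(rf)$. This function is Lipschitz. Homogeneity and $\bar z=0$ give
\[
V(t)=H\big((1-t)^2r\big).
\]
Apply Lemma \ref{lem:affine} to $rf$, with $1-a=r'/r$ and $v=0$. As in (c), it shows that $H$ is locally semiconcave on $(0,\infty)$. Alexandrov's theorem gives the first assertion.

For the second, put $q(\zeta)=H(e^{\zeta-2\lambda})-H(e^\zeta)$. For $\zeta\le\log(2r_0)$ we have $|q(\zeta)|\le C\lambda$. Since $(1-t)^2=e^{-2t}+O(t^2)$,
\[
\Delta_{e^\zeta}(\lambda)=q(\zeta)-q(\zeta-2\lambda)+O(\lambda^2).
\]
Integrate over $[\log r_0,\log 2r_0]$. The terms in $q$ cancel except on two intervals of length $2\lambda$, so the integral is $O(\lambda^2)$. By \eqref{eq:bar} and Proposition \ref{prop:b}(c), $\Delta_r(\lambda)\ge-C\lambda^2$ uniformly for $r\in[r_0,2r_0]$. The same integral bound therefore holds for $|\Delta_r(\lambda)|$.

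(e) The Cauchy--Schwarz inequality gives (R1) with $J=\sqrt{\mathcal I}$, and hence $b(0,\lambda)\le C\lambda^2$. Integrating by parts in the construction of $\Gamma_{f,y}$ for $\omega=\omega_1$ gives
\[
\Gamma_f(1,\mu)=\E\big[\ell_f(Z)\{d-\langle\mu-X,\nabla p_Y(X)/p_Y(X)\rangle\}\big].
\]
The factor in braces has $L^2(P)$ norm at most $d+2\sqrt{\mathcal I}$. Under (L), the map $z\mapsto z\phi'(z)$ is Lipschitz on bounded intervals, and $\phi$ is strongly convex there. So, for $g,g'\in\F\cup\F^K$,
\begin{equation}\label{eq:sc}
|T(g)-T(g')|\le C\|g-g'\|,\qquad c\|g-g'\|^2\le R(g)+R(g')-2R\Big(\frac{g+g'}2\Big).
\end{equation}
By \eqref{eq:D} and convexity of $\F$, all $f,g\in\F$ satisfy
\[
|D_f-D_g|^2\le C\|f-g\|^2\le C\{R(f)+R(g)-2V(0)\}.
\]
Let $g$ run through a minimizing sequence along which $D_g$ converges, say to $D^*$. Then $|D_f-D^*|\le C\sqrt{R(f)-V(0)}$ for every $f\in\F$. Consequently,
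\[
V(0)+tD^*-Ct^2\le\bar V(t)\le V(0)+tD^* .
\]
Together with \eqref{eq:bar}, this proves the estimate.

It remains to check that $\Net_r^\infty$ is convex. Take networks $f,f'$ with weights $W_s,W_s'$, and let $p\in[0,1]$. Stack $\sqrt p\,W_1$ and $\sqrt{1-p}\,W_1'$ in the first layer. Use the block diagonal matrices ${\rm diag}(W_s,W_s')$ in the middle layers, and the row $(\sqrt p\,W_{L+1},\sqrt{1-p}\,W'_{L+1})$ in the last. All spectral bounds are preserved, and the output is $pf+(1-p)f'$. \qed

\medskip
Corollary \ref{cor:net} follows by inserting Theorems \ref{thm:rad} and \ref{thm:delta} and Proposition \ref{prop:b}(c) into Theorem \ref{thm:main}. In part (b) we use $h^{1-d/2}n^{-1/2}=h^2=n^{-2/(d+2)}\ge n^{-1/2}$.

\subsection{Proof of Theorem \ref{thm:free}}

For $g\in\F\cup\F^K$, put $e(g)=R(g)-R_{\rm Bayes}$ and $\psi_g(X)=\E[Y\phi'(Yg(X))\mid X]$. Taylor's formula gives $R(g-\psi_g/\beta)\le R(g)-\|\psi_g\|^2/(2\beta)$. Together with \eqref{eq:sc}, this yields
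\begin{equation}\label{eq:self}
\|\psi_g\|^2\le2\beta e(g),\qquad \|g-g'\|^2\le C\{e(g)+e(g')\}.
\end{equation}

Fix $f\in\F$ with $e(f)\le A+1/n$, and let $g_0=f^K$. Since $|g_0-f|\le Ch$, we have $R(g_0)\le R(f)+Ch\|\psi_f\|+Ch^2$. Hence
\begin{equation}\label{eq:g0}
R(g_0)-\inf_\F R\le C(h\sqrt A+h^2+1/n).
\end{equation}
Put $\Sigma=\sqrt{e(\hat f)}+\sqrt{e(g_0)}$. Since $e(\hat f)=A+\Ex$,
\begin{equation}\label{eq:Sigma}
\Sigma\le C\big(\sqrt A+\sqrt{\Ex_+}+h+n^{-1/2}\big).
\end{equation}

Next we compare $M$ and $R$. The increment
\[
\tilde Yg(\tilde X)-Yg(X)=\lambda(Y'-Y)g(X)+Y\{g(\tilde X)-g(X)\}+O(\lambda^2)
\]
is $O(\lambda)$. Since $Z'$ is independent of $Z$, Taylor's formula gives
\[
M(g)=R(g)+\lambda T(g)+\E\big[\psi_g(X)\{g(\tilde X)-g(X)\}\big]+O(\lambda^2).
\]
By \eqref{eq:sc} and \eqref{eq:self},
\begin{equation}\label{eq:MR}
R(\hat f)-R(g_0)\le M(\hat f)-M(g_0)+C\lambda\Sigma+C\lambda^2 .
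\end{equation}
Add \eqref{eq:g0} and \eqref{eq:MR}, and apply Lemma \ref{lem:stat} and \eqref{eq:Sigma}. The term $C\lambda\sqrt{\Ex_+}$ is at most $\Ex_+/2+C^2\lambda^2/2$ and can be absorbed. This proves \eqref{eq:slow}.

For \eqref{eq:fast}, take a minimal $1/n$-net of $\F^K$, which is finite by the Arzel\`a--Ascoli theorem. Put $x=\log(6N(1/n)/\eta)$. For each net point $g$, the variable $\ell_g(\tilde Z)-\ell_{g_0}(\tilde Z)$ is bounded by $C$. Its root mean square is at most $L_\phi(\|g-g_0\|+4L_f\lambda)$.

Apply Bernstein's inequality on the three color classes of Lemma \ref{lem:stat}, and take a union bound. With probability at least $1-\eta$, all net points satisfy
\[
|(M-\hat M)(g)-(M-\hat M)(g_0)|\le C\sqrt{x/n}\,(\|g-g_0\|+\lambda)+Cx/n .
\]
Choose the net point nearest to $\hat f$, and use $\hat M(\hat f)\le\hat M(g_0)$ and \eqref{eq:self}. This gives $M(\hat f)-M(g_0)\le C\delta_n(\Sigma+\delta_n)$. Combining it with \eqref{eq:g0}--\eqref{eq:MR}, and absorbing $C\delta_n\sqrt{\Ex_+}$ as before, proves \eqref{eq:fast}. \qed

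\subsection{Proof of Theorem \ref{thm:lower}}

We use the following observation twice. Suppose that $\hat M$, as a function of a parameter $\vartheta$ in a fixed compact convex set, has uniformly bounded gradient and Hessian. If $\vartheta^*$ is a fixed interior point and $\hat\vartheta$ is a minimizer, then
\begin{equation}\label{eq:grad}
|\hat\vartheta-\vartheta^*|\ge c|\nabla\hat M(\vartheta^*)| .
\end{equation}
Indeed, either $\nabla\hat M(\hat\vartheta)=0$, or $\hat\vartheta$ lies on the boundary, which is at a fixed distance from $\vartheta^*$.

\paragraph{Part (a).}
Let $X$ be uniform on $[-1,1]$. Let $Y=y(X)$ equal $1$ if $|X|>1/2$, and $-1$ otherwise. This law is centered and balanced, and it satisfies (R1) and (R2). The class $\Net_r$ consists of the functions
\[
f_\vartheta(x)=\vartheta_1\rho(x)+\vartheta_2\rho(-x),\qquad |\vartheta_1|+|\vartheta_2|\le r.
\]
The constraint is necessary by the Cauchy--Schwarz inequality. It is sufficient because we can take the weights of unit $j$ proportional to $\pm\sqrt{|\vartheta_j|}$ in both layers.

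The function $Q(\alpha)=\E\phi(\alpha Y|X|)$ is coercive, with $Q''>0$ and $Q'(0)=-1/8$. Its minimizer $\alpha^*$ is therefore positive. Fix $r>2\alpha^*$, and put $\vartheta^*=(\alpha^*,\alpha^*)$. Since $R(f_\vartheta)=\{Q(\vartheta_1)+Q(\vartheta_2)\}/2$,
\[
R(f_\vartheta)-\inf_\F R\ge c|\vartheta-\vartheta^*|^2 .
\]

Let $k(s)=\E|s-U|-|s|$. Since $\E U=0$, it equals $2\E(U-s)_+$ for $s\ge0$ and $2\E(s-U)_+$ for $s\le0$. Thus $k\ge0$ and $\int k=\E U^2$. For $h>0$,
\[
f_\vartheta^K(x)-f_\vartheta(x)=\tfrac12(\vartheta_1+\vartheta_2)\,h\,k(x/h).
\]
As $x\to0$, $y(x)\phi'(y(x)f_\vartheta(x))\to1/2$ uniformly in $\vartheta$. Convexity of $\phi$, the substitution $x=hs$ and dominated convergence give, uniformly in $\vartheta$,
\[
R(f_\vartheta^K)-R(f_\vartheta)\ge\E\big[Y\phi'(Yf_\vartheta(X))(f_\vartheta^K-f_\vartheta)(X)\big]
=\tfrac18(\vartheta_1+\vartheta_2)h^2\,\E U^2+o(h^2).
\]
Now use $\vartheta_1+\vartheta_2\ge2\alpha^*-2|\vartheta-\vartheta^*|$, and absorb the cross term by Young's inequality. For all small $h\ge0$ we obtain
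\begin{equation}\label{eq:lowa}
\Ex\ge c\big(|\hat\vartheta-\vartheta^*|^2+h^2\big).
\end{equation}
This proves the claim if $\lambda\le h$.

Suppose $\lambda>h$. The function $\phi_1(z)=z\phi'(z)$ is Lipschitz and has a Lipschitz derivative. Apply Lemma \ref{lem:lin} and Proposition \ref{prop:b}(c) with the loss $\phi_1$. With $\alpha=(1-\lambda)^2\alpha^*$, and for small $\lambda$,
\[
\E\langle\vartheta^*,\nabla\hat M(\vartheta^*)\rangle
=\E\phi_1\big(\tilde Yf^K_{\vartheta^*}(\tilde X)\big)=\alpha Q'(\alpha)+O(\lambda^2)\le-c\lambda .
\]
By \eqref{eq:grad} and Jensen's inequality, $\E|\hat\vartheta-\vartheta^*|^2\ge c\lambda^2$. Insert this in \eqref{eq:lowa}.

\paragraph{Part (b).}
If $X=0$, $Y=-1$ and $\F=\{|\cdot|\}$, then $\Ex=\phi(-h\E|U|)-\phi(0)\ge h\E|U|/2$.

For the second claim, take the law of (a) and $\F_1=\{0,|\cdot|\}$. There is $\alpha_0>0$ with $Q(\alpha_0)=Q(0)$ and $Q'(\alpha_0)>0$. Choose $r_\lambda=\alpha_0/(1-\lambda/2)^2$. Then $V(t)=\min\{Q(0),Q((1-t)^2r_\lambda)\}$. Hence $V(0)=V(\lambda/2)=Q(0)$ and $V(\lambda)\le Q(0)-c\lambda$, so $\Delta(\lambda/2)\ge c\lambda$. A bounded class of two functions has Rademacher complexity $O(n^{-1/2})$. The claim now follows from the lower bound in Theorem \ref{thm:main} and Proposition \ref{prop:b}(c).

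\paragraph{Part (c).}
The upper bound follows from \eqref{eq:slow}, Theorem \ref{thm:rad}(b) and $\Psi_n(h)\ge n^{-1/2}$. For the lower bound, it suffices to treat the three terms separately. In all examples, $X$ is uniform on $[0,a]^d$, with $a=d^{-1/2}$. The Bayes rule $f^*$ for the logistic loss is the conditional log-odds, and \eqref{eq:self} gives $\Ex\ge c\|\hat f-f^*\|^2$.

\emph{The term $h^2$.} For $h>0$, take $f^*(x)=h\sin(x_1/h)$ and $\F=\{f^*\}$. The number $\zeta=\E e^{-iU_1}$ differs from $1$, because $U$ has a density. We have
\[
(\hat f-f^*)(x)=h\,{\rm Im}\big((\zeta-1)e^{ix_1/h}\big).
\]
Its squared norm is $h^2|\zeta-1|^2(1/2+o(1))$ as $h\to0$.

\emph{The term $\lambda^2$.} Let $\F$ consist of the constants in $[-1,1]$, and let $f^*=1/2$, so that $\bar y=\tanh(1/4)$. We have $\phi'(z)=\{\tanh(z/2)-1\}/2$. Also $|\tilde Y|=1-2\lambda$ if $Y\ne Y'$, and $|\tilde Y|=1$ otherwise. Therefore
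\[
M'(1/2)=-\tfrac12P(Y\ne Y')\Big\{\tanh\frac14-(1-2\lambda)\tanh\frac{1-2\lambda}4\Big\}\le-c\lambda .
\]
By \eqref{eq:grad} and Jensen's inequality, $\E\Ex\ge c\lambda^2$.

\emph{The term $\Psi_n(h)$.} Let $f^*=0$, so that the labels are independent random signs. Put
\[
\delta=\max\{4c_Kh,\ n^{-1/d}\},\qquad \psi=\delta^{1-d/2}n^{-1/2}.
\]
Then $\psi\asymp\Psi_n(h)$ and $\psi\le\delta$. For $\lambda\le1/4$, the density of $\tilde X$ equals $((1-\lambda)a)^{-d}$ on $[a/4,3a/4]^d$. Choose $k\asymp\delta^{-d}$ disjoint balls $B(x_j,\delta)$ in this cube, and let $\chi_j(x)=(\delta-|x-x_j|)_+$. We have $\chi_j^K\ge0$ and $\sum_j\chi_j^K\le\delta$. On $B(x_j,\delta/2)$ we have $\chi_j^K\ge\delta/2-c_Kh\ge\delta/4$. Define
\[
\Xi=\frac1n\sum_{j=1}^k\Big|\sum_{i=1}^n\tilde Y_i\chi_j^K(\tilde X_i)\Big| .
\]

In the $j$th inner sum, the coefficient of $Y_i$ is
\[
(1-\lambda)\chi_j^K(\tilde X_i)+\lambda\chi_j^K(\tilde X_{\pi^{-1}(i)})\ge\tfrac12\chi_j^K(\tilde X_i).
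\]
Let $N_j$ count the indices $i$ in a largest color class with $\tilde X_i\in B(x_j,\delta/2)$. It is binomial, with mean of order $n\delta^d\ge1$. H\"older's inequality gives
\[
\E\sqrt{N_j}\ge(\E N_j)^{3/2}(\E N_j^2)^{-1/2}\ge c\sqrt{n\delta^d}.
\]
Khintchine's inequality, applied conditionally on the inputs, now yields
\[
\E\Xi\ge\frac{c\delta}{n}\sum_j\E\sqrt{N_j}\ge2c_1\psi
\]
for a constant $c_1>0$. Changing one observation changes $\Xi$ by at most $4\delta/n$. The Efron--Stein inequality thus gives ${\rm Var}\,\Xi\le8\delta^2/n=8\delta^d\psi^2$. For small $\delta$, Chebyshev's inequality gives $P(\Xi\ge c_1\psi)\ge1/2$. Reversing all labels preserves $\Xi$, so the event
\[
\mathcal A=\Big\{\Xi\ge c_1\psi,\ \sum_i\tilde Y_i\ge0\Big\}
\]
has probability at least $1/4$.

Put $\kappa=\sqrt{c_1\psi}$. Suppose first that $\delta>\kappa/2$, so that $\psi\le C\delta^2$. For large $n$ this excludes $\delta=n^{-1/d}$, for which $\psi=\delta$. Hence $\psi\le Ch^2$, and the first example already gives the bound.

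Otherwise $\delta\le\kappa/2$, and we take
\[
\F=\{0\}\cup\Big\{\kappa+\sum_j\sigma_j\chi_j:\ \sigma\in\{-1,1\}^k\Big\}.
\]
This class is well specified, and for small $\delta$ it satisfies (A2) with $L_f=1$. Use $\phi(z)\le\log2-z/2+z^2/8$, and choose the $\sigma_j$ to be the signs of the inner sums in $\Xi$. On $\mathcal A$ we obtain
\[
\min_{\F^K}\hat M\le\log2-\frac{\kappa^2}2+\frac{(\kappa+\delta)^2}8<\log2=\hat M(0).
\]
So, on $\mathcal A$, the minimizer is not zero, and $\hat f\ge\kappa-\delta\ge\kappa/2$ everywhere. Since $\Ex\ge0$ always, $\E\Ex\ge c\kappa^2\ge c\Psi_n(h)$.

\emph{Arbitrary estimators.} We include the classical argument. Take the same bumps with $\delta=c_2n^{-1/(d+2)}$. Let $\F=\{\sum_j\sigma_j\chi_j:\sigma\in\{-1,1\}^k\}$, and let $f^*$ range over $\F$. Two sample laws that differ in one sign have Kullback--Leibler divergence at most $Cn\delta^{d+2}$, which is at most $1/2$ for small $c_2$. Their total variation distance is then at most $1/2$. By Assouad's lemma \citep{tsybakov}, every estimator of $\sigma$ makes at least $k/4$ errors in expectation for some $\sigma$.

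By Pinsker's inequality, the excess risk of any predictor $g$ is at least $2\|p_g-p_{f^*}\|^2$, where $p_g=1/(1+e^{-g})$. Estimate $\sigma_j$ by the sign whose conditional probability is closer to $p_g$ in $L^2$ on $B(x_j,\delta)$. Each wrong sign contributes at least $c\delta^{d+2}$ to $\|p_g-p_{f^*}\|^2$. The worst-case expected excess risk is therefore at least $ck\delta^{d+2}\ge cn^{-2/(d+2)}$. \qed

\end{document}
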